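# On the Exact Blessing of Pre-training: Linear Probes Determine Weak-to-Strong Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Yao et al. (2026) argue that weak-to-strong generalization (W2SG) requires pre-training, emerges through a phase transition, and is predicted by linear probes. We prove one law that gives all three statements a precise form. The concept is a single-index function with Hermite profile $\xi$, the weak supervisor is a kernel estimator built from $n$ noisy labels, and the pre-trained checkpoint is an *arbitrary* random variable. Let $\mathsf q(s)$ be the accuracy of the best linear probe given the checkpoint and $s$ labels. Under two mild conditions on this curve, the best accuracy of a student using adaptive gradient queries and low-degree computation is $\xi(q_*)$, where $q_*$ is the smallest solution of $r=\mathsf q(n\xi'(r))$. The law has the sharp constant at every polynomial scale, including scales at which supervisor and checkpoint are both at chance level. Its impossibility half assumes no structure on the checkpoint. The proof decomposes any probability measure on the sphere, at small information cost, into pieces that satisfy a Poincaré inequality after smoothing.

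## 1 Introduction

A strong pre-trained model that is fine-tuned on the labels of a weak model often outperforms its supervisor (Burns et al., 2023). Yao et al. (2026) ask what pre-training contributes to this effect. Across hundreds of language-model checkpoints they find that W2SG appears abruptly and tracks linear probe accuracy.

Their theory treats one pre-training method, PCA, and one fine-tuning method, online SGD. It shows that SGD fails from a random start and stays near the truth from a good one. It does not rule out other students, locate the transition, or involve probes. This leaves the central question open: *which property of a checkpoint decides how far a student can go?*

We show that the property is the learning curve $\mathsf q$ of the linear probe. A student whose direction has squared overlap $r$ with the concept can extract from the supervisor the equivalent of $n\xi'(r)$ probe labels. The checkpoint converts these into squared overlap $\mathsf q(n\xi'(r))$. This loop stops at

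$$q_*(n)=\min\{r\ge0:\ \mathsf q(n\xi'(r))=r\}.\tag{1}$$

Our main result is that no student in a broad class gets further. The student may compute without limit on the checkpoint and may use unlimited weak labels.

Three consequences follow for hard concepts. Below the spectral threshold, no use of the pre-training corpus helps. Above it, the best accuracy can jump, and we locate the jump exactly. Finally, a checkpoint can hold 99% of the bits of the concept and still be useless, because a linear probe cannot read them.

## 2 Related Work

W2SG has been explained through misfit (Charikar et al., 2024), expansion (Lang et al., 2024), and random features, where the student's error can be the square of the supervisor's (Medvedev et al., 2025; Oliveira and Paquette, 2026). For single-index models, Jones-McCormick et al. (2025) and Yao et al. (2026) study PCA initialization. Awano and Suzuki (2026) study a known subspace and a supervisor that is already accurate. Each of these single-index analyses fixes the form of pre-training and the training algorithm.

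Our supervisor is a spiked tensor, and (1) has the form of the state evolution of approximate message passing (AMP). For a constant warm start it is the recursion of Montanari and Richard (2014). Optimality of AMP among low-degree polynomials is known for spiked *matrices* with *i.i.d.* priors at *constant* signal-to-noise ratio: for constant degree (Montanari and Wein, 2025), degree $o(d^{1/60})$ (Li, 2026), and degree $o(d)$ (Fu et al., 2026). Tsirkas et al. (2026) treat priors with nonnegative low-order cumulants, up to polylogarithmic factors. Our lower bound has the sharp constant and covers every prior and every tensor order. It also covers vanishing overlaps, where W2SG for hard concepts is decided.

Several ingredients are borrowed. We use the cumulant bound of Schramm and Wein (2022), which Li (2026) also applies conditionally on an auxiliary Gaussian channel. We use Gaussian conditioning as in Bolthausen (2014) and expansion around a band as in Subag (2018). Our decomposition is in the spirit of Eldan (2020). Its proof combines the information bottleneck (Tishby et al., 1999), the link of that objective to maximal correlation (Anantharam et al., 2013), and the link of maximal correlation to Poincaré constants (Klartag and Ordentlich, 2024).

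## 3 Theoretical Insights

### 3.1 Problem Setting

**Data Distribution.** Inputs are $x\sim N(0,I_d)$, and the ground truth is $f(v^\top x)$ for a random unit vector $v$. The link

$$f=\sum_{\ell=k}^Lc_\ell\,\mathrm{He}_\ell/\sqrt{\ell!},\qquad \sum_\ell c_\ell^2=1,$$

is fixed and has information exponent $k\ge2$. Put $\xi(r)=\sum_\ell c_\ell^2r^\ell$. Let $\mathcal H$ be the sum of the Hermite spaces of the degrees $\ell$ with $c_\ell\ne0$, identified isometrically with symmetric tensors. The ground truth is then $\phi(v)$, where

$$\phi(w)=(c_\ell w^{\otimes\ell})_\ell,\qquad\langle\phi(w),\phi(w')\rangle=\xi(w^\top w').$$

All limits are as $d\to\infty$.

**Pre-training.** The *checkpoint* $\mathcal P$ is everything that pre-training leaves to the student. The joint law of $(v,\mathcal P)$ is arbitrary and known. For example, $\mathcal P$ may be a PCA direction, a trained network, or the whole corpus.

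**Population Risk and Weak Supervisor.** The accuracy of a predictor $F\in\mathcal H$ is $\mathrm{Acc}(F)=1-\mathbb E\|F-\phi(v)\|^2$, so chance level is $0$. We model $n$ noisy ground-truth labels in white-noise form:

$$Y=\sqrt n\,\phi(v)+Z,$$

where $Z$ is standard Gaussian on $\mathcal H$ and independent of $(v,\mathcal P)$. The supervisor is the best rotation-invariant kernel ridge estimator,

$$\sum_\ell\frac{\sqrt n\,c_\ell^2}{nc_\ell^2+d_\ell}\,Y_\ell,\qquad d_\ell=\binom{d+\ell-1}{\ell}.$$

Its accuracy is $\sum_\ell nc_\ell^4/(nc_\ell^2+d_\ell)=O(n/d^k)$. Polynomially many weak labels determine $Y$ by interpolation, so unlimited weak supervision amounts to access to $Y$. A single-neuron supervisor, as in Yao et al. (2026), can be supplied as well by appending it to $\mathcal P$.

**Strong Student.** For a subspace $W\subset\mathbb R^d$, let $\mathcal V(W)\subset\mathcal H$ be spanned by the symmetrized products with at most one factor outside $W$. An *$(R,D)$-student* works in two stages.

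1. It makes $R$ adaptive queries. Each adds a vector to $W$ and returns the projection of $Y$ onto $\mathcal V(W)$.
2. It outputs an $\mathcal H$-valued polynomial of degree at most $D$ in all of $Y$.

The queries and the coefficients may be arbitrary randomized functions of $\mathcal P$ and the answers so far. An answer determines the population gradient of the squared weak-label loss for every network whose first-layer weights lie in $W$. The first stage therefore covers gradient-based fine-tuning. The second is the standard proxy for efficient computation.

Some computational limit is essential. Exhaustive least squares over $v$ reaches accuracy $1-O(\sqrt{d/n})$ with no pre-training.

**Linear Probe.** A probe receives $s$ noisy labels of the linear score $v^\top x$, in the white-noise form $y_s=v+z/\sqrt s$ with $z\sim N(0,I_d)$. The best probe and its conditional accuracy are

$$\hat v_s=\mathbb E[v\mid\mathcal P,y_s],\qquad Q(s)=\|\hat v_s\|^2.$$

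At $s=0$ the probe uses $\mathcal P$ alone. For a Gaussian conditional law this rule would be ridge regression on frozen features.

### 3.2 The Failure of Every Student at a Probe Bottleneck

One weak point on the probe's learning curve stops all students.

**Theorem 3.1** (Proved in Appendix A.4)**.** *Fix $c,C,\epsilon>0$ and take any checkpoint. Let $1\le n,s\le d^C$ and $0<q\le1$ satisfy $N:=sq\ge d^c$ and*

$$\mathbb E(Q(s)-q)_+=o(q),\qquad n\xi'(q)\le(1-\epsilon)s.$$

*Then every $(R,D)$-student with $R\le\sqrt N$ and $D=o(N^{1/100})$ has accuracy at most $\xi(q)+o(1)$.*

**Remark.** The level $q$ may vanish polynomially, and the effective dimension is $N$ rather than $d$. Some growth of $N$ is needed. Without pre-training, $N\asymp1$ corresponds to $n\asymp d^{k/2}$, where spectral methods begin to succeed (Montanari and Richard, 2014; Hopkins et al., 2015).

### 3.3 The Blessing of Pre-training in W2SG

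Conversely, a student can climb the curve until it meets a bottleneck. The probes it uses need not be smooth.

**Theorem 3.2** (Proved in Appendix A.5)**.** *Fix $c,C>0$ and $\epsilon\in(0,1)$. Let $n\le d^C$, $T\le\log^2d$ and $0<q_0\le\dots\le q_T\le1$. Put $s_t=(1-\epsilon)n\xi'(q_t)$ and assume $s_0q_0\ge d^c$. Suppose that:*

1. *a unit vector $w_0$ computed from $\mathcal P$ has $w_0^\top v\ge\sqrt{q_0}$ with probability $1-o(1)$;*
2. *for each $t<T$, some probe maps $(\mathcal P,y_{s_t})$ to a unit vector $w$ with $w^\top v\ge\sqrt{(1+\epsilon)q_{t+1}}$, and the failure probabilities sum to $o(1)$.*

*Then a $(T,0)$-student has accuracy at least $\xi(q_T)-o(1)$. It uses $d^{O(T+1)}$ arithmetic operations and probe calls.*

The two theorems match whenever the probe's test performance concentrates.

**Assumption 3.3** (Learning curve)**.** There is a continuous nondecreasing $\mathsf q:[0,\infty)\to(0,1]$, which may depend on $d$, such that

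$$\sup_{s\ge0}\ \mathbb E\left(\frac{\hat v_s^\top v}{\|\hat v_s\|\sqrt{\mathsf q(s)}}-1\right)^2=o(1/\log d).$$

**Theorem 3.4** (Proved in Appendix A.5)**.** *Let Assumption 3.3 hold, with $n\le d^C$ and $n\,\xi(\mathsf q(0))\ge d^c$. Let $\mathrm{Acc}^*$ be the best accuracy of an $(R,D)$-student, where $\log^2d\le R\le d^{c/2}$ and $D=o(d^{c/100})$. Then for every fixed $\epsilon\in(0,1)$,*

$$\xi\big(q_*((1-\epsilon)n)\big)-o(1)\ \le\ \mathrm{Acc}^*\ \le\ \xi\big(q_*((1+\epsilon)n)\big)+o(1).$$

**Remark.** The zero-shot accuracy $\xi(\mathsf q(0))$ may be polynomially small. By (1), the supervisor strength needed to reach accuracy $\xi(r)$ is

$$n_c(r)=\sup_{s:\ \mathsf q(s)<r}\ \frac{s}{\xi'(\mathsf q(s))}.$$

Thus the curve predicts W2SG before any fine-tuning, as Yao et al. (2026) suggested probes might. Checkpoints with the same curve have the same thresholds, however they were obtained.

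## 4 How Pre-training Enables W2SG

In the *spiked model*, the corpus consists of $\lfloor\alpha d\rfloor$ samples from $N(0,I+\lambda uu^\top)$. The pair $(u,v)$ is uniform among unit vectors with $u^\top v=\rho$.

### 4.1 Insufficient Pre-training

**Corollary 4.1** (Proved in Appendix A.6)**.** *For each $c>0$ there is $c'>0$ such that, for $n\le d^{k/2-c}$, every $(d^{c'},d^{c'})$-student has accuracy at most $o(1)$ in each of these cases:*

1. *$v$ is uniform and there is no pre-training;*
2. *$\mathcal P$ is the entire spiked corpus and $\alpha\lambda^2<1$;*
3. *$v$ is uniform on $\{\pm d^{-1/2}\}^d$, and $\mathcal P$ consists of $\lfloor0.99d\rfloor$ uniformly random parity checks of its signs, with their values.*

Case 1 has the familiar exponent of tensor PCA. Case 2 shows that failure below the spectral threshold is not a defect of PCA: it holds for every pre-training algorithm. Case 3 shows that the amount of information in a checkpoint does not decide W2SG. By contrast, revealing 1% of the *coordinates* gives accuracy $0.99$ at $n=O(d)$, by one step of Theorem 3.2 with the probe $y_s/\|y_s\|$.

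### 4.2 The Phase Transition

A *warm start of overlap $m$* is a checkpoint $w_0$ given which $v$ is uniform on the unit vectors with $w_0^\top v=m$. Above the spectral threshold, the oriented PCA direction is such a checkpoint once we condition on its overlap. That overlap satisfies $m^2\to\rho^2(\alpha\lambda^2-1)/(\alpha\lambda^2+\lambda)$ (Paul, 2007).

**Corollary 4.2** (Proved in Appendix A.6)**.** *A warm start with $d^{-1/4+c}\le m<1$ satisfies Assumption 3.3 with*

$$\frac{\mathsf q(s)}{1-\mathsf q(s)}=\frac{m^2}{1-m^2}+\frac sd.$$

1. *Let $k\ge3$ and $m\to0$, and put*
$$n_c=\frac{(k-2)^{k-2}}{k(k-1)^{k-1}c_k^2}\cdot\frac d{m^{2k-4}}.$$
*Then $\mathrm{Acc}^*\to0$ at $n=(1-\epsilon)n_c$ and $\mathrm{Acc}^*\to1$ at $n=(1+\epsilon)n_c$.*
2. *Let $f=\mathrm{He}_3/\sqrt6$, and fix $m$ and $n/d>9/8$. Let $r_c$ be the smallest root of $6(n/d)r(1-r)^2=1$. As $m$ crosses a critical value, the limit of $\mathrm{Acc}^*$ jumps from $r_c^3$ to $(1-2r_c)^3$.*

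For example, take $f=\mathrm{He}_3/\sqrt6$ and $m=d^{-1/8}$. The threshold is $n_c=d^{5/4}/12$. Just above it, the supervisor has accuracy $O(d^{-7/4})$, the checkpoint has zero-shot accuracy $d^{-3/4}$, and the student is asymptotically perfect.

At $n=20d$, the best accuracy jumps from below $10^{-6}$ to about $0.95$ at $m\approx0.065$. Since this overlap is positive, the jump occurs strictly after PCA first detects the spike.

## 5 Conclusion

In this model, pre-training affects W2SG only through the learning curve of a linear probe. The first fixed point in (1) is the level at which the student saturates. A phase transition occurs when further pre-training removes that fixed point.

## Limitations

The impossibility result concerns $(R,D)$-students, not all polynomial-time algorithms, and the exponent $1/100$ is not optimized. Unlike Yao et al. (2026), we use isotropic downstream inputs and a white-noise kernel supervisor. Our probe is Bayes-optimal and may be expensive to compute. The matching student is not plain SGD. Given the probe, it runs in quasi-polynomial time, and in polynomial time for any fixed tolerance when $\mathsf q(0)$ is bounded below.

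## Appendix A: Theoretical Appendix

Norms of matrices and tensors are Frobenius norms unless marked "op". We write $P_W$ for an orthogonal projection and $P_W^\perp=I-P_W$. Order symbols with subscript $P$ hold in probability. We use the I-MMSE identity (Guo et al., 2005):

$$I(v;y_s)=\tfrac12\int_0^s\mathbb E\|v-\mathbb E[v\mid y_r]\|^2\,dr.$$

### A.1 Every Measure Is a Cheap Mixture of Regular Measures

Fix $\sigma>0$. For a law $\pi$ on the sphere, let $v\sim\pi$ and $y=y_\sigma$, and define

$$\mathcal K(\pi)=\mathrm{KL}\big(\mathrm{Law}(y)\,\|\,N(0,I/\sigma)\big),\qquad\hat q(\pi)=\mathbb E\|\mathbb E[v\mid y]\|^2.$$

The functional $\mathcal K$ is convex and weakly continuous. Since $\mathcal K=\sigma/2-I(v;y)$,

$$2\mathcal K(\pi)=\int_0^\sigma\mathbb E\|\mathbb E[v\mid y_r]\|^2dr\le\sigma\hat q(\pi).\tag{2}$$

Call $\pi$ *regular* if $\operatorname{Var}F(y)\le(2/\sigma)\,\mathbb E\|\nabla F(y)\|^2$ for all polynomials $F$.

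**Lemma A.1.** *For every $\pi$ there is a random message $\theta$, coupled with $v\sim\pi$, such that $\pi^\theta=\mathrm{Law}(v\mid\theta)$ is almost surely regular and*

$$I(v;\theta)\le2\big(\mathbb E\mathcal K(\pi^\theta)-\mathcal K(\pi)\big).$$

*Proof.* Among laws of a random measure $\pi'$ with mean $\pi$, maximize

$$\mathbb E\big[2\mathcal K(\pi')-\mathrm{KL}(\pi'\|\pi)\big].$$

The feasible set is compact and the objective is upper semicontinuous, jointly with $\pi$. So a maximizer exists and can be selected measurably in $\pi$. Let $\theta=\pi'$ and draw $v\sim\pi'$. Comparison with $\pi'\equiv\pi$ gives the information bound.

Let $\varphi$ be continuous. Split $\pi'$ into the two measures $(1\pm t(\varphi-\pi'\varphi))\pi'$ with equal weights. The smoothed laws split in the same way, with $\mathbb E[\varphi\mid y]$ in place of $\varphi$. Uniformly in $\pi'$, the objective changes by

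$$t^2\Big(\operatorname{Var}\mathbb E[\varphi\mid y]-\tfrac12\operatorname{Var}\varphi\Big)+O(t^4),$$

with variances taken under $\pi'$. We may split on any event, so optimality makes the bracket nonpositive almost surely. This holds simultaneously for a countable dense set of $\varphi$, and hence for all $\varphi\in L^2(\pi')$.

The operator $\varphi\mapsto\mathbb E[\varphi\mid y]$ on mean-zero functions therefore has squared norm at most $1/2$, and so does its adjoint. With the Gaussian Poincaré inequality,

$$\operatorname{Var}F=\operatorname{Var}\mathbb E[F\mid v]+\mathbb E\operatorname{Var}(F\mid v)\le\tfrac12\operatorname{Var}F+\sigma^{-1}\mathbb E\|\nabla F\|^2.\qquad\blacksquare$$

**Lemma A.2.** *Let $\pi$ be regular, with mean $\mu$, covariance $S$ and cumulant tensors $\kappa_j$. For symmetric $B$ and $j\ge1$,*

$$\|S\|_{\rm op}\le\frac1\sigma,\qquad\operatorname{Var}\big[(v-\mu)^\top B(v-\mu)\big]\le\frac{16\|B\|^2}{\sigma^2},\qquad\|\kappa_{j+1}\|^2\le\hat q(\pi)\Big(\frac2\sigma\Big)^j(j!)^2.$$

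*Proof.* Linear functions give $\operatorname{Cov}(y)=S+I/\sigma\preceq2I/\sigma$. Applying regularity to $(y-\mu)^\top B(y-\mu)$ and conditioning on $v$ gives the second bound.

Define symmetric tensors $A_j(y)$ by

$$\frac{e^{t^\top y}}{\mathbb Ee^{t^\top y}}=\sum_j\frac{\langle A_j(y),t^{\otimes j}\rangle}{j!}.$$

Then $\mathbb EA_j=0$ for $j\ge1$. For a symmetric tensor $U$ with slices $U_i$, we have $\partial_i\langle U,A_j\rangle=j\langle U_i,A_{j-1}\rangle$. Regularity and induction give

$$\mathbb E\langle U,A_j\rangle^2\le(2/\sigma)^j(j!)^2\|U\|^2.$$

Moreover $\mathbb E[ve^{t^\top y}]/\mathbb Ee^{t^\top y}=\nabla\log\mathbb Ee^{t^\top v}$, so $\kappa_{j+1}=\mathbb E\big[\mathbb E[v\mid y]\otimes A_j(y)\big]$. Apply Cauchy–Schwarz to each coordinate of $\mathbb E[v\mid y]$ and sum. ∎

### A.2 Low-Degree Estimation of a Nearly Gaussian Vector

We use Theorem 2.2 of Schramm and Wein (2022). Let a scalar $x$ and a vector $X$ have all moments, and let $Z$ be independent standard Gaussian noise. Every polynomial $F$ of degree at most $D$ in $X+Z$ satisfies

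$$(\mathbb E\,xF)^2\le\mathbb EF^2\cdot\sum_{p=0}^D\frac1{p!}\sum_{i_1,\dots,i_p}\kappa(x,X_{i_1},\dots,X_{i_p})^2,\tag{3}$$

where $\kappa$ denotes the joint cumulant.

**Lemma A.3.** *Let $K=L(D+1)$, $K^4\eta\le1$ and $\delta>0$. Let $u$ be a bounded random vector whose cumulants satisfy*

$$\|\kappa_2\|\le1,\qquad\|\kappa_2\|_{\rm op}\le\eta^2,\qquad\|\kappa_j\|\le(j\eta)^j\quad(j\ne2).$$

*Observe $\sqrt{b_j}\,u^{\otimes j}+Z_j$ for $2\le j\le L$, with independent standard noises, where $2b_2\le1-\delta$ and $b_j\le\eta^j$ for $j\ge3$. Then for $1\le r\le L$, every tensor-valued polynomial $F$ of degree at most $D$ in the observations satisfies*

$$\big(\mathbb E\langle F,u^{\otimes r}\rangle\big)^2\le C_{\delta,L}\,\mathbb E\|F\|^2.$$

*Proof.* For a partition $\mathcal A$ of $[J]$, write $\kappa_{\mathcal A}=\bigotimes_{A\in\mathcal A}\kappa_{|A|}$. Let $J=r+\sum_ij_i\le K$. By the formula of Leonov and Shiryaev (1959), $\kappa(u^{\otimes r},u^{\otimes j_1},\dots,u^{\otimes j_p})$ is the sum of $\kappa_{\mathcal A}$ over the partitions that connect the $p+1$ groups of indices. Its squared norm is thus at most

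$$M_J=\sum_{\mathcal A,\mathcal A'}|\langle\kappa_{\mathcal A},\kappa_{\mathcal A'}\rangle|,$$

where both partitions are unrestricted.

Each term is a tensor network on a bipartite multigraph, with the blocks as vertices and the $J$ indices as edges. It factors over connected components. Put $\zeta=K\eta\le1$ and consider a component with $i$ edges.

*Case 1: all degrees equal 2.* The value is $\operatorname{tr}\kappa_2^i$ with $i$ even. This is at most $1$ for $i=2$, and at most $\zeta^{2(i-2)}\le\zeta^i$ for $i\ge4$.

*Case 2: some degree differs from 2.* Let $V$ be the number of degree-2 vertices and $E$ the total degree of the others, so that $E+2V=2i$. The degree-2 vertices form $P\le\min(V,E/2)$ maximal paths. Merge each path of $l$ vertices into one matrix, of norm at most $\zeta^{2(l-1)}$. The resulting network has no loops, so repeated Cauchy–Schwarz bounds it by the product of its vertex norms. This product is at most

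$$\zeta^{E+2(V-P)}\le\zeta^{\max(E,2V)}\le\zeta^i.$$

A set of $i\le K$ elements has at most $K^i$ partitions. The components on a given set of $i$ edges therefore have total absolute value at most $\mathbf 1_{\{i=2\}}+(K^2\zeta)^i$. Let $G\sim N(0,1)$, whose moments count pairings, and let $\Gamma=|G|+1$. Then

$$M_J\le\sum_i\binom Ji\,\mathbb EG^{J-i}\,(K^3\zeta)^i\le\mathbb E\Gamma^J.$$

Summing (3) over the coordinates of $u^{\otimes r}$ bounds the required ratio by

$$\mathbb E\Big[\Gamma^r\sum_{p\le D}\frac{(b_2\Gamma^2+\Omega)^p}{p!}\Big]\le\mathbb E\Big[\Gamma^re^{b_2\Gamma^2}\sum_{p\le D}\frac{\Omega^p}{p!}\Big],\qquad\Omega=\sum_{j=3}^L(\eta\Gamma)^j.$$

Since $\Omega\le L\max(1,\eta\Gamma)^L$, the last sum is at most $e^L\max(1,\eta\Gamma)^{LD}\le e^{L+\Gamma}$. Finally, $\mathbb E[\Gamma^Le^{(1-\delta)\Gamma^2/2+\Gamma}]<\infty$. ∎

### A.3 What a Query Reveals

Let $\{0\}=W_{-1}\subset W_0\subset\cdots$ carry nested orthonormal bases. Obtain $a_t\in W_t$ from $P_{W_t}v$ by rounding each coordinate toward zero to a multiple of $\gamma=d^{-C'}$. Here $C'$ is a sufficiently large constant, and $a_{-1}=0$. Define the $t$-th *block* and its precision by

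$$\mathcal B_t=\mathcal V(W_t)\ominus\mathcal V(W_{t-1}),\qquad\Delta_t=n\xi'(\|a_t\|^2)-n\xi'(\|a_{t-1}\|^2).$$

**Lemma A.4.** *There are $\psi_t\in\mathcal B_t$ and a linear map $J_t:\mathbb R^d\to\mathcal B_t$, determined by the subspaces and $a_t$, such that*

$$\sqrt nP_{\mathcal B_t}\phi(v)=\psi_t+J_tv+e_t,\qquad J_t^*J_t=\Delta_tP^\perp_{W_t},\qquad\|e_t\|\le L\gamma\sqrt{nd}.$$

*Proof.* If $a=P_Ww$, binomial expansion gives $P_{\mathcal V(W)}\phi(w)=\phi(a)+D\phi(a)(w-a)$. Apply this to $w=a_t+P^\perp_{W_t}v$ with $W=W_t$ and with $W=W_{t-1}$, and subtract. The result, multiplied by $\sqrt n$, has the form $\psi_t+J_tv$ with

$$J_t=\sqrt n\,\big(D\phi(a_t)-D\phi(a_{t-1})\big)P^\perp_{W_t}.$$

The formula for $J_t^*J_t$ follows from $a_t^\top a_{t-1}=\|a_{t-1}\|^2$ and

$$D\phi(a)^*D\phi(b)=\xi'(a^\top b)I+\xi''(a^\top b)\,ba^\top.\tag{4}$$

By (4), $\phi$ is $L$-Lipschitz on the unit ball. Since $\|w-v\|\le\gamma\sqrt d$, the bound on $e_t$ follows. ∎

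### A.4 Proof of Theorem 3.1

We give the student extra information until the posterior is nearly Gaussian and the unrevealed part of $Y$ falls under Lemma A.3. The total gift will be worth less than $s$ probe labels.

Fix a small $\delta>0$ with $(1+\delta)^L(1-\epsilon)\le1-4\delta$, and set

$$T=\lfloor N^{3/5}\rfloor,\qquad\tau=\delta s/T,\qquad\sigma=sN^{-1/20}.$$

Constants $c_1,C_1$ may depend on $\delta,L,c,C$ and may change between lines. We will use

$$\tau\ll\sigma,\qquad T/\sigma\ll q,\qquad T/\sigma^2\ll q/s,\qquad1/\sigma\ll\tau q/s.\tag{5}$$

**Step 1: the revealing process.** Absorb the student's randomness into $\mathcal P$. Let $(h_r)$ be a Brownian motion with drift $v$, so that $y_r=h_r/r$. First reveal $\mathcal P$ and a message from Lemma A.1.

Let $\mathcal F_t$ contain everything revealed before round $t$. Let $\pi_t$ be the posterior of $v$ given $\mathcal F_t$, with mean $\mu_t$ and covariance $S_t$. Round $t=0,\dots,T-1$ has three parts.

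(i) Form $W_t$ by adding to $W_{t-1}$ the vector $\mu_t$ and the student's next query, if any. Reveal $a_t$.

(ii) Put $\tau_t=\tau+(1+\delta)\Delta_t$. Reveal the next increment of $h$ of length $\tau_t$, written $H_t=\tau_tv+\sqrt{\tau_t}z_t$. Also reveal $e_t+\zeta_t$, where $\zeta_t$ is fresh Gaussian noise on $\mathcal B_t$ with covariance

$$I-J_tJ_t^*/\tau_t\succeq\frac\delta{1+\delta}I.$$

(iii) Reveal a message from Lemma A.1 for the current posterior.

If $\|a_t\|^2>(1+\delta)q$, declare *overflow*: skip (ii), perform (iii), and freeze the process. Every $\pi_t$ is regular.

By Lemma A.4, given $v$ and the past, the revealed vector

$$\psi_t+J_tH_t/\tau_t+(e_t+\zeta_t)$$

equals $\sqrt nP_{\mathcal B_t}\phi(v)$ plus standard noise on $\mathcal B_t$. We use it as the $t$-th block of $Y$. This answers the student's query.

For any stopping time $\mathsf t\le T$, define $Y$ from the blocks produced before round $\mathsf t$, with fresh noise on their orthogonal complement. The total noise is a sum of conditionally standard Gaussians on predictable orthogonal subspaces that fill $\mathcal H$. Successive conditioning in its characteristic function shows that it is standard Gaussian given $(v,\mathcal P)$. So $(v,\mathcal P,Y)$ has the correct law.

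**Step 2: overflow is unlikely.** The process uses $h$ only up to time

$$T\tau+(1+\delta)\,n\xi'((1+\delta)q)\le s_0:=(1-3\delta)s.$$

Let $\Theta$ list all revealed messages other than $\mathcal P$ and the increments of $h$. Let $\mathcal I$ be the sum, over these messages, of their mutual information with $v$ given everything revealed earlier.

Rounded coordinates and the vectors $e_t+\zeta_t$ cost $O(\log d)$ per round. By convexity, no revelation decreases $\mathbb E\mathcal K$, so the bounds of Lemma A.1 telescope. With (2),

$$\mathcal I\le O(T\log d)+\sigma\,\mathbb E\hat q(\pi_T).\tag{6}$$

We also have $I(v;\Theta\mid\mathcal P,h_{[0,s_0]})\le\mathcal I$. To see this, compare with the law in which each message is drawn given the revealed past alone. That law does not depend on $v$ given $(\mathcal P,h_{[0,s_0]})$, and by the chain rule the relative entropy to it is $\mathcal I$.

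For $r\ge s_0$, put $\tilde v_r=\mathbb E[v\mid\mathcal P,\Theta,h_{[0,r]}]$. Applying I-MMSE with and without $\Theta$ gives

$$\frac12\int_{s_0}^s\mathbb E\|\tilde v_r-\hat v_r\|^2dr=I\big(\Theta;h_s-h_{s_0}\mid\mathcal P,h_{[0,s_0]}\big)\le\mathcal I.$$

Choose $r\in[s_0+\delta s,s]$ with $\mathbb E\|\tilde v_r-\hat v_r\|^2\le\mathcal I/(\delta s)$. Since $\sigma\le\delta s$, for every $t$,

$$\mathbb E\hat q(\pi_t)\le\mathbb E\|\tilde v_r\|^2\le2q+\mathcal I/(\delta s).$$

Inserting this in (6) gives $\mathcal I=O(N^{19/20})$. Hence

$$\mathbb E\|\tilde v_r-\hat v_r\|^2=o(q),\qquad\mathbb E\|\mu_t\|^2\le\mathbb E\hat q(\pi_t)\le3q.\tag{7}$$

The function $(\|x\|-\sqrt q)_+^2$ is convex and at most $(\|x\|^2-q)_+$. Also, $\mu_T$ is a conditional expectation of $\tilde v_r$, and $\hat v_r$ is one of $\hat v_s$. Jensen's inequality, (7) and the hypothesis give $\mathbb E(\|\mu_T\|-\sqrt q)_+^2=o(q)$.

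Let $W$ be the final subspace. By Lemma A.2, $\mathbb E\|P_W(v-\mu_T)\|^2\le2T/\sigma=o(q)$. Therefore

$$\max_t\|a_t\|\le\|P_Wv\|\le(1+o_P(1))\sqrt q,$$

and overflow has probability $o(1)$.

**Step 3: a stable round exists.** Work on the event of no overflow. Put

$$\nu_t=P^\perp_{W_{t-1}}\mu_t,\qquad\Lambda_t=n\xi''(\|a_{t-1}\|^2)\le C_1s/q.$$

Call round $t$ *stable* if $\Lambda_t\|S_t\|^2\le1-\delta/2$.

We have $\|\nu_t\|\le\|\mu_t-\mu_{t-1}\|$, and $(\mu_t)$ is a martingale. Fix an integer $M$. By (7) and averaging, there is a deterministic window $[t_0,t_0+M]\subset[T/2,T-1]$ with

$$\sum_{t=t_0}^{t_0+M}\mathbb E\|\mu_t-\mu_{t-1}\|^2\le C_1Mq/T.\tag{8}$$

The student's queries end before this window. Within it, the only new direction in round $t$ is $\nu_t$. By Lemma A.2, the rounded coordinate of $v$ in that direction is

$$\alpha_t=\|\nu_t\|+O_P(\sigma^{-1/2}).\tag{9}$$

In particular $\Delta_t\le C_1(s/q)\alpha_t^2=O_P(\tau)$, so $\tau_t=o_P(\sigma)$.

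Suppose a round $t$ with $t_0\le t<t_0+M$ is unstable, so that $\|S_t\|^2\ge c_1q/s$. Let

$$B=P^\perp_{W_t}S_tP^\perp_{W_t},\qquad u=v-\mu_t,\qquad x=BH_t/\sqrt{\tau_t}=\sqrt{\tau_t}Bu+Bz_t.$$

Then $\|B\|^2\ge\|S_t\|^2-4T/\sigma^2=(1-o(1))\|S_t\|^2$. Conditionally on $\mathcal F_t$, Lemma A.2 and Gaussian concentration give

$$u^\top Bu=\|B\|^2+O_P(\|B\|/\sigma),\qquad\|Bz_t\|=\|B\|+O_P(1/\sigma),$$

$$\|Bu\|+|z_t^\top Bu|=O_P(\|B\|/\sqrt\sigma).$$

By (5), it follows that $x^\top v/\|x\|=(1+o_P(1))\sqrt{\tau_t}\,\|S_t\|$.

The vector $x$ is $\mathcal F_{t+1}$-measurable and orthogonal to $W_t$. Since $\pi_{t+1}$ is regular, replacing $v$ by $\mu_{t+1}$ changes $x^\top v/\|x\|$ by $O_P(\sigma^{-1/2})$, which is negligible by (5). Thus

$$\|\nu_{t+1}\|^2\ge(1-o_P(1))\,\tau_t\|S_t\|^2.\tag{10}$$

Convexity of $\xi'$, (9) and instability now give

$$\Delta_{t+1}\ge\Lambda_t\alpha_{t+1}^2\ge(1-\delta/2-o_P(1))\,\tau_t.$$

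As $(1+\delta)(1-\delta/2)>1$, we get $\tau_{t+1}\ge\tau+\tau_t$ outside an event of probability $o(1)$.

If all $M$ rounds are unstable, then $\tau_{t_0+i}\ge(i+1)\tau$, and (10) yields $\sum_t\|\nu_{t+1}\|^2\ge c_1M^2q/T$. By (8), this has probability at most $C_1/M+o(1)$.

Let $\mathsf t$ be the first round of the window that is stable, has no earlier overflow, and satisfies

$$\|\nu_t\|^2\le\frac{q\log N}T,\qquad\hat q(\pi_t)\le q\log N.$$

Put $\mathsf t=T$ if there is none. This is a stopping time. By (7), (8) and Markov's inequality, $\mathbb P(\mathsf t=T)\le C_1/M+o(1)$.

**Step 4: the rest of $Y$ does not help.** Condition on $\mathcal F_{\mathsf t}$, with $\mathsf t<T$. Write $a=a_{\mathsf t-1}$, $W=W_{\mathsf t-1}$, $\Lambda=\Lambda_{\mathsf t}$, $\Pi=P^\perp_{\mathcal V(W)}$ and $\Phi_j=D^j\phi(a)/j!$. The projection $\Pi$ kills $\phi(a)$ and the range of $\Phi_1$. So the output $F$ is a fixed polynomial of degree at most $D$ in

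$$\Pi Y=\sum_{j=2}^L\sqrt n\,\Pi\Phi_j(v-a)^{\otimes j}+\text{fresh standard noise}.$$

The map $\Pi\Phi_2$ kills every product with a factor in $W$. For a symmetric matrix $B$ supported on $W^\perp$,

$$\|\mathrm{Sym}(a^{\otimes(\ell-2)}\otimes B)\|^2=\|a\|^{2\ell-4}\|B\|^2\Big/\binom\ell2.$$

Hence $n\|\Pi\Phi_2\|_{\rm op}^2\le\Lambda/2$. For $j\ge3$,

$$n\|\Phi_j\|^2_{\rm op}\le n\sum_{\ell\ge j}c_\ell^2\binom\ell j^2\|a\|^{2(\ell-j)}\le C_1sq^{1-j}.$$

Define

$$\beta=\min\{N^{1/10}q/s,\ (1-\delta/2)/\Lambda\},\qquad u=\beta^{-1/4}(v-a),\qquad\eta=N^{-1/25}.$$

Then $\beta\to0$ and $\beta^{-1/2}\le C_1\sqrt N/q$. Stability and Lemma A.2 with $j=1$ give $\|S_{\mathsf t}\|^2\le\beta$. Also $\|\mu_{\mathsf t}-a\|\le\|\nu_{\mathsf t}\|+\gamma\sqrt d$. The cumulants of $u$ therefore satisfy

$$\|\kappa_1\|^2\le C_1N^{-1/10}\log N,\qquad\|\kappa_2\|\le1,\qquad\|\kappa_2\|_{\rm op}\le C_1N^{-9/20}.$$

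For $j\ge3$, Lemma A.2 gives

$$\|\kappa_j\|^2\le(C_1j^2)^jN^{(19-9j)/20}\log N\le(C_1j^2)^jN^{-2j/15}\log N.$$

For large $N$ these bounds imply the cumulant hypotheses of Lemma A.3.

Put $p_2=1-\delta/4$ and $p_j=\delta/(4L)$ for $j\ge3$, and let $b_j=n\|\Pi\Phi_j\|_{\rm op}^2\,\beta^{j/2}/p_j$. Then

$$2b_2\le1-\delta/4,\qquad b_j\le C_1N^{1-9j/20}\le\eta^j\quad(j\ge3).$$

From the observations $O_j=\sqrt{b_j}\,u^{\otimes j}+Z_j$, form $\sum_j\sqrt{n\beta^{j/2}/b_j}\,\Pi\Phi_jO_j$, omitting terms with $b_j=0$. This has the same signal as $\Pi Y$. Its noise covariance is at most $\sum_jp_j\,\Pi\preceq\Pi$, so adding independent noise reproduces $\Pi Y$.

Since $D=o(N^{1/100})$, we have $K^4\eta\le1$. Lemma A.3 thus applies to each $\Phi_r^*F$, for every value of the added noise. Using $\phi(v)=\phi(a)+\sum_{r\ge1}\beta^{r/4}\Phi_ru^{\otimes r}$ and $\|\Phi_r\|_{\rm op}\le2^L$, we obtain

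$$\mathbb E[\langle F,\phi(v)\rangle\mid\mathcal F_{\mathsf t}]\le\Big(\sqrt{\xi(\|a\|^2)}+C_1\beta^{1/4}\Big)\,\mathbb E[\|F\|^2\mid\mathcal F_{\mathsf t}]^{1/2}.$$

The conditional accuracy is therefore at most $\xi((1+\delta)q)+o(1)$. When $\mathsf t=T$ it is at most $1$. Hence

$$\mathrm{Acc}(F)\le\xi((1+\delta)q)+C_1/M+o(1).$$

Let $M\to\infty$ and then $\delta\to0$. ∎

### A.5 Proofs of Theorems 3.2 and 3.4

*Proof of Theorem 3.2.* By adding noise of its own, the student splits $Y$ into conditionally independent copies $Y^0,\dots,Y^T$. The copy $Y^0$ has sample size $n_0=(1-\epsilon/2)n$, and each other copy has sample size $n_1=\epsilon n/(2T)$. A query to $Y$ answers the same query to every copy.

In round $t$ the student holds a unit vector $w_t$ and queries it, so that $W_t=\mathrm{span}(w_0,\dots,w_t)$. We show that $w_t^\top v\ge\sqrt{q_t}$ passes to the next round, outside events of total probability $o(1)$.

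*Guess.* Use Lemma A.4 with $n_0$ in place of $n$, and suppose first that $a_t$ is known. For $j\le t$, form

$$H_j=J_j^*(P_{\mathcal B_j}Y^0-\psi_j)+\Delta_ja_j+N(0,\Delta_jP_{W_j}).$$

Given $v$ and the past, $H_j$ has law $N(\Delta_jv,\Delta_jI)$ apart from the rounding errors $e_j$ and $a_j-P_{W_j}v$. By the chain rule and Pinsker's inequality, deleting these errors changes the joint law by at most $1/d$ in total variation.

Treat the $H_j$ as consecutive increments of lengths $\Delta_j$ and interpolate with Brownian bridges. Without the errors, the strong Markov property shows that this is an initial segment of a Brownian motion with drift $v$. When $w_t^\top v\ge\sqrt{q_t}$, its length is $n_0\xi'(\|a_t\|^2)\ge s_t$. It therefore supplies $y_{s_t}$, to which the student applies the probe.

The student does this for all $d^{O(T)}$ possible values of $a_t$. Outside the probe's failure event, one of the resulting candidates has overlap at least $\sqrt{(1+\epsilon)q_{t+1}}$.

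*Check.* Put $a=\sqrt{q_t}\,w_t$. The answers determine

$$D\phi(a)^*Y^{t+1}=\sqrt{n_1}\,\xi'(a^\top v)\,v+\text{noise}.$$

The noise is independent of the candidates, and by (4) its covariance is at most $L\xi'(q_t)I$. Let $w_{t+1}$ be the candidate with the largest inner product with this vector. Since $a^\top v\ge q_t$, a union bound shows that with probability $1-1/d$ the selection loses at most

$$O\big(T\sqrt{\log d/s_t}\big)=o(\sqrt{q_{t+1}})$$

in overlap. This completes the induction.

The output $\phi(\sqrt{q_T}\,w_T)$ has accuracy $2\,\mathbb E\,\xi(\sqrt{q_T}\,w_T^\top v)-\xi(q_T)\ge\xi(q_T)-o(1)$. ∎

*Proof of Theorem 3.4.* The norm $\|\hat v_s\|$ is a conditional expectation of $\hat v_s^\top v/\|\hat v_s\|$. Assumption 3.3 therefore gives $Q(s)/\mathsf q(s)\to1$ in $L^1$, uniformly in $s$. For the upper bound, apply Theorem 3.1 with $q=q_*((1+\epsilon)n)$ and $s=(1+\epsilon)n\xi'(q)$. Here $\mathsf q(s)=q$ and $sq\ge n\xi(\mathsf q(0))\ge d^c$.

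For the lower bound, let $\bar q=q_*((1-\epsilon)n)$. By minimality and continuity, $\mathsf q((1-\epsilon)n\xi'(r))\ge r$ for all $r\le\bar q$. Fix $\delta>0$ with $(1-\epsilon)(1+\delta)^{3L}\le1-\delta$. Put $q_t=(1+\delta)^{t-3}\mathsf q(0)$, and let $T=O(\log d)$ be the largest $t$ with $(1+\delta)^3q_t\le\bar q$. Taking $r=(1+\delta)^3q_t$ gives

$$\mathsf q\big((1-\delta)n\xi'(q_t)\big)\ge(1+\delta)^2q_{t+1}\qquad(t<T).$$

Assumption 3.3 and Chebyshev's inequality now verify the hypotheses of Theorem 3.2, with $\delta$ for $\epsilon$ and $c/2$ for $c$. Since $q_T\ge(1+\delta)^{-4}\bar q$, letting $\delta\to0$ finishes the proof. ∎

### A.6 Proofs of the Corollaries

*Proof of Corollary 4.1.* Let $\mathcal L_s$ be the likelihood ratio of $(\mathcal P,y_s)$ against a product law whose second factor is $N(0,I/s)$. By (2) and Jensen's inequality,

$$\frac s2\,\mathbb EQ(s)\le\frac12\int_0^{2s}\mathbb EQ(r)\,dr\le\log\mathbb E_0\mathcal L_{2s}^2,\tag{11}$$

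where $\mathbb E_0$ refers to the product law. Primes denote independent copies. In every case, $v^\top v'$ is sub-Gaussian with variance proxy $1/d$.

*Case 1.* Here $\mathbb E_0\mathcal L_s^2=\mathbb Ee^{sv^\top v'}\le e^{s^2/2d}$.

*Case 2.* Write the corpus as $\sqrt\lambda\,gu^\top$ plus noise, with $g$ standard Gaussian in dimension $p=\lfloor\alpha d\rfloor$. Reveal $\|g\|$ and condition on it. Outside an exponentially rare event, $\lambda^2\|g\|^4/p\le\vartheta d$ for a constant $\vartheta<1$. Against pure noise,

$$\mathbb E_0\mathcal L_s^2=\mathbb Ee^{\lambda(g^\top g')(u^\top u')+sv^\top v'}\le\mathbb Ee^{\vartheta d(u^\top u')^2/2+sv^\top v'}\le C_1e^{C_1s^2/d},$$

where the last step is Hölder's inequality.

*Case 3.* Against uniformly random parity values, separating $v=v'$ from $v\ne v'$ gives $\mathbb E_0\mathcal L_s^2\le2^{-0.01d}e^s+e^{s^2/2d}$.

In all cases, (11) gives $\mathbb EQ(s)=O(s/d)$ for $\sqrt d\le s\le d^{3/4}$. Take $b=\min(c/k,1/4)$, $s=d^{1/2+b}$ and $q=(s/d)\log d$. Then $\mathbb EQ(s)=o(q)$, $N\ge d^{2b}$, $q\to0$, and

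$$n\xi'(q)/s\le L\,d^{(k-2)b-c}\log^{k-1}d\to0.$$

Theorem 3.1 applies with $c'=b/100$. ∎

*Proof of Corollary 4.2.* Write $v=mw_0+\sqrt{1-m^2}\,u$. Put $p=d-1$ and $x=s(1-m^2)/p$, and let $e$ be the direction of $P^\perp_{w_0}y_s$. The posterior of $u$ is von Mises–Fisher around $e$, with concentration

$$\varkappa=p\sqrt{x(1+x)}\,\big(1+O(d^{-1/2})\big).$$

Errors here are in $L^2$, uniformly in $s$. By Amos (1974), the posterior mean of $u$ has length

$$\frac{I_{p/2}(\varkappa)}{I_{p/2-1}(\varkappa)}=\frac{2\varkappa}{p+\sqrt{p^2+4\varkappa^2}}+O(1/p).$$

Both this length and $e^\top u$ equal $\sqrt{x/(1+x)}+O(d^{-1/2})$. Hence $\hat v_s^\top v/\|\hat v_s\|=\sqrt{\mathsf q(s)}+O(d^{-1/2})$ for the stated $\mathsf q$. Assumption 3.3 follows because $\mathsf q\ge m^2$.

Thus $q_*(n)$ is the smallest root of

$$G(r):=\frac r{1-r}-\frac nd\,\xi'(r)=\frac{m^2}{1-m^2}.$$

For part 1, put $r=m^2t$ and $\omega=nkc_k^2m^{2k-4}/d$. For bounded $t$, the equation tends to $t-\omega t^{k-1}=1$. This has a positive root exactly when $\omega\le(k-2)^{k-2}/(k-1)^{k-1}$.

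Below that value, $q_*=O(m^2)$. Above it there is no root with $t$ bounded. For $r\le1-\delta$ we have $G(r)/m^2\le t/\delta-\omega t^{k-1}$, which is negative for large $t$. So $q_*\to1$. Since $n\xi(m^2)\asymp dm^4\ge d^{4c}$, Theorem 3.4 applies on both sides.

For part 2, $G'(r)=(1-r)^{-2}-6(n/d)r$. So $G$ has a local maximum, at $r_c$, exactly when $n/d>9/8$. The critical overlap is given by $m^2/(1-m^2)=G(r_c)$. At any other $m$, the smallest root is continuous in $n/d$, and Theorem 3.4 gives $\mathrm{Acc}^*\to q_*^3$.

After clearing denominators, the equation is a cubic whose roots sum to $1$. At the critical overlap, $r_c$ is a double root, so the remaining root is $1-2r_c$. ∎
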